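\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{conjecture}[theorem]{Conjecture}

\begin{document}

\title{A rule of signs for the modes of infinitely divisible distributions with completely monotone jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-12mm}

\begin{abstract}
The generalized hyperbolic (GH), variance-gamma and McKay Type I distributions belong to the class of infinitely divisible distributions whose L\'evy density is, on each half-line, the Laplace transform of a spectral measure. Members of this class need not be unimodal. In this paper, we prove a rule of signs for the class: the $n$-th derivative of the density changes sign at most $n+2D$ times, where $D$ counts the downcrossings of the positive integer levels by the two spectral densities. Under an explicit condition on the low levels, all higher levels can be left out of the count. In particular, if one spectral density has no downcrossings, then the number of modes is at most one plus the number of downcrossings of the single level $1$ by the other. For non-negative random variables we obtain a sharper, two-sided inequality for the number of modes. The case $D=0$ of the rule is Kwa\'snicki's theorem on bell-shaped probability densities. We give families for which the bounds are attained, and an example showing that the number of levels counted cannot be reduced in general. As an application, adding to a GH random variable an independent compound Poisson variable with positive jumps drawn from a mixture of $k$ exponential distributions produces at most $k+1$ modes.
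\end{abstract}

\noindent{\bf Keywords:} Infinitely divisible distribution; generalized hyperbolic distribution; number of modes; bell-shaped function; Descartes' rule of signs; total positivity

\noindent{\bf AMS 2020 Subject Classification:} Primary 60E07; 60E05; Secondary 15B48

\section{Introduction}

Consider an infinitely divisible random variable $X$, with arbitrary drift and normal component, whose L\'evy measure has a density $\nu$ of the form
\begin{equation}\label{levy}
\nu(\pm x)=\int_{(0,\infty)}\e^{-sx}\,\Phi_\pm(\dd s),\quad x>0.
\end{equation}
Here $\Phi_+$ and $\Phi_-$ are non-negative measures that integrate $s^{-1}(1+s)^{-2}$. We call them the \emph{spectral measures} of $X$, denote their densities by $\varphi_\pm$ when these exist, and write $X\in\B$. By Bernstein's theorem, (\ref{levy}) says that $\nu(x)$ and $\nu(-x)$ are completely monotone for $x>0$. Thus $\B$ is the two-sided form of Bondesson's class \cite{bond}.

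The gamma distribution $\Gamma(r,s)$ with shape $r$ and rate $s$ has $\varphi_+=r\one_{(s,\infty)}$ and $\varphi_-=0$. Spectral measures add under convolution, so the variance-gamma (VG) and McKay Type I distributions, which are the laws of a difference and a sum of two independent gamma variables, lie in $\B$ and have non-decreasing spectral densities. The same holds for the stable distributions and for the generalized hyperbolic (GH) distributions \cite{bond,halgreen,thorin}. An atom of $\Phi_\pm$ corresponds to a compound Poisson term with exponential jumps. Such terms occur in jump-diffusion models, and they are what distinguishes a noncentral gamma distribution from a central one.

Gaunt and Merkle \cite{gm} obtained tight bounds for the mode of the GH, VG and McKay Type I distributions, and their conjectures on the median have since been proved by Gaunt and Ouimet \cite{go1}. The analysis in \cite{gm} starts from the fact that there is only one mode to locate. That fact comes from Yu's theorem on normal variance-mean mixtures \cite{yu1} and from Yamazato's theorem that self-decomposable distributions are unimodal \cite{yam}. It is easily lost within $\B$: the noncentral chi-square distribution can already be bimodal \cite{yu2}, and the shape of noncentral gamma sums and differences is the subject of recent work \cite{go2}. For general infinitely divisible distributions the number of modes behaves erratically. For instance, Sato \cite{sato94} constructed, for each $k$, a L\'evy process that is unimodal at time 1 and has $k$ modes at time 2. This raises the question of whether, within $\B$, the number of modes can be bounded from the L\'evy measure.

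The closest earlier result is due to Kwa\'snicki \cite{kw}, who built on work of Simon \cite{simon}. If each of $\varphi_+$ and $\varphi_-$ crosses each positive integer level at most once, then the distribution is weakly bell-shaped: after normal smoothing, the $n$-th derivative of its density changes sign exactly $n$ times for every $n$. Kwa\'snicki and Simon \cite{ks} proved the converse. These results concern all levels and all derivatives simultaneously, and they give no upper bound once the condition fails at a single level. We are not aware of an earlier general bound for the number of modes in $\B$.

We need two definitions. For $t>0$, let $f_t$ be the density of $X+\sqrt tZ$, where $Z$ is an independent standard normal variable. With $S$ denoting the number of sign changes, put
\begin{equation}\label{sn}
S_n(X)=\sup_{t>0}S\big(f_t^{(n)}\big),\qquad N(X)=\tfrac12\big(S_1(X)+1\big).
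\end{equation}
We call $N(X)$ the \emph{number of modes} of $X$. The smoothing, used as in \cite{kw}, serves only to accommodate singular densities and atoms; an atom counts as a mode. If $X$ has a density $f$ with bounded continuous $n$-th derivative, then $S_n(X)=S(f^{(n)})$ (see Appendix \ref{app}).

For a spectral measure $\Phi$ and an integer $j\geq1$, let $d_j(\Phi)$ be the supremum of those $k\geq0$ for which there are disjoint intervals $I_1<\cdots<I_{2k}$, each of the form $(a,b]$ with $0<a<b<\infty$, such that
\[
\Phi(I_i)>j|I_i|\ \text{ for odd } i,\qquad \Phi(I_i)<j|I_i|\ \text{ for even } i.
\]
For a piecewise continuous density $\varphi$, this is the number of passages of $\varphi$ from above $j$ to below $j$, which we call \emph{downcrossings}. An atom acts as a visit to $+\infty$. We write
\[
D_\pm(k)=\sum_{j=1}^k d_j(\Phi_\pm),\qquad D=D_+(\infty)+D_-(\infty).
\]

Our main result (Theorem \ref{main}) states that
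\begin{equation}\label{rule}
S_n(X)\leq n+2D_-(q)+2D_+(p),\qquad\text{where }p=n+2D_-(q),
\end{equation}
for every integer $q$ such that the right-hand side is at most $q$. Taking $q$ large gives $S_n(X)\leq n+2D$, and $D=0$ gives Kwa\'snicki's theorem for probability distributions. The main content of (\ref{rule}), however, is that nothing is assumed about the levels above $p$ and $q$. For example, if $\varphi_-$ is non-decreasing, then
\[
N(X)\leq1+d_1(\Phi_+),
\]
however $\Phi_+$ oscillates about the levels $2,3,\ldots$. When there are no negative jumps, the downcrossings of level 1 can be replaced by the passages of $\Phi_+((0,s])-s$ from positive to negative values, and for non-negative $X$ there is a companion lower bound (Theorem \ref{half}).

These results are proved in Sections \ref{sec21} and \ref{sec22}. We expand the density in gamma densities with a common rate $\sigma$, as in the series of Moschopoulos \cite{mos}, but we let $\sigma$ move through the spectrum. The coefficients then solve a bidiagonal system of differential equations, in which the signs of the rates record the position of $\varphi_+(\sigma)$ relative to the integers. Section \ref{sec23} contains applications to the GH and related distributions, and Section \ref{sec24} deals with sharpness. The rule can fail to give a finite bound when both spectral measures have atoms, and in Section \ref{sec3} we state a conjecture for that case. Standard facts on sign changes are collected in Appendix \ref{app} and cited as (A1)--(A5).

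\section{Inequalities for the number of modes}\label{sec2}

By the \emph{transform} of a function or measure $w$ we mean $\int\e^{-zx}w(\dd x)$. A \emph{step function} is a function $\varphi$ on $(0,\infty)$ that vanishes near 0 and is constant apart from finitely many jumps. If it jumps by $r_i$ at $s_i$, we put
\begin{equation}\label{Fphi}
F_\varphi(z)=\exp\int_0^\infty\Big(\frac1{z+s}-\frac1s\Big)\varphi(s)\,\dd s=\prod_i\Big(1+\frac z{s_i}\Big)^{-r_i}.
\end{equation}
For $\varphi\geq0$ this is the transform of a non-negative random variable $X_\varphi\in\B$ with spectral density $\varphi$. A \emph{staircase} is a non-negative step function all of whose jumps are $\pm1$. The \emph{final level} of a step function is its value near $\infty$. We also write
\begin{equation}\label{Hs}
H_\sigma(z)=\exp\int_0^\sigma\frac{\varphi(s)}{z+s}\,\dd s .
\end{equation}
This function is analytic off $[-\sigma,0]$, and $H_\sigma(\infty)=1$. If $\sigma$ lies beyond the last jump of $\varphi$ and $L$ is the final level, then $F_\varphi(z)$ is a positive multiple of $H_\sigma(z)(z+\sigma)^{-L}$.

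The following computation will be used twice. Let $Y_a$ be analytic at $\infty$, let $\psi$ be piecewise constant, and for $\sigma\geq a$ expand
\[
Y_\sigma(z):=Y_a(z)\exp\int_a^\sigma\frac{\psi(s)}{z+s}\,\dd s=\sum_{k=0}^\infty\frac{y_k(\sigma)}{(z+\sigma)^k}
\]
for large $|z|$. Differentiating in $\sigma$ and comparing coefficients gives
\begin{equation}\label{birth}
y_0'=0,\qquad y_k'=\big(\psi(\sigma)+k-1\big)y_{k-1},\quad k\geq1.
\end{equation}
Systems of this kind with non-negative rates have a classical property (see \cite{karlin,schwarz}), whose short proof we include.

\begin{lemma}\label{bidiag}
Let $r_1,r_2,\ldots$ be non-negative, bounded and piecewise continuous on $[a,b]$, and consider the system $y_0'=0$, $y_k'=r_ky_{k-1}$, $k\geq1$.

\noindent (i) For each solution, the number of sign changes of $(y_0,y_1,\ldots)$ at $b$ is at most that at $a$.

\noindent (ii) Let $m$ solutions form the rows of a matrix. If all its $m\times m$ minors are non-negative at $a$, then they are non-negative at $b$.
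\end{lemma}

\begin{proof}
The system is triangular, so we may keep only finitely many coordinates. The solution is a limit of Euler approximations, and each Euler step is a succession of operations $y_k\mapsto y_k+cy_{k-1}$ with $c\geq0$. The new entry is zero, or has the sign of the old $y_k$, or has the sign of $y_{k-1}$, so no sign change is created. An $m\times m$ minor is either unchanged or increased by $c$ times another such minor. Both conclusions pass to the limit.
\end{proof}

Part (i) also applies when $y_0$ is a non-constant continuous function with $\varepsilon y_0\geq0$ for a fixed $\varepsilon\in\{-1,1\}$. One replaces $y_0$ by $\varepsilon$ and $r_1$ by $r_1|y_0|$.

We will also need to approximate spectral measures without creating crossings. For a spectral measure $\Phi$, put
\begin{equation}\label{Delta}
\Delta_\Phi(s)=\Phi((0,s])-s,\quad s>0.
\end{equation}
Since $\Phi((0,s])/s\leq\int_{(0,s]}u^{-1}\Phi(\dd u)\to0$ as $s\downarrow0$, this function is negative near 0.

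\begin{lemma}\label{approx}
Let $X\in\B$ have no normal component, with $\Phi_+=\Phi$ and $\Phi_-=0$. Then $X$ is the limit in distribution of translates of variables $X_\varphi$, where the non-negative step functions $\varphi$ can be chosen in either of the following ways.

\noindent (i) For a given integer $L\geq2$, each $\varphi$ is a staircase with final level $L$, and $d_j(\varphi)\leq d_j(\Phi)$ for $1\leq j<L$.

\noindent (ii) Each $\varphi$ has final level $2$, and $S(\Delta_\varphi)\leq2\lfloor S(\Delta_\Phi)/2\rfloor+1$.
\end{lemma}

\begin{proof}
A translate of $X$ has transform
\[
\exp\int\Big(\frac1{z+s}-\frac1s+\frac z{(1+s)^2}\Big)\Phi(\dd s),\quad z\in\mathrm{i}\R.
\]
The integrand is continuous and bounded by a multiple of $\omega(s)=s^{-1}(1+s)^{-2}$. It therefore suffices to make $\omega(s)\varphi(s)\,\dd s$ converge weakly to the finite measure $\omega(s)\Phi(\dd s)$ on $(0,\infty)$.

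(i) Take $\eta$ small, $R$ large and a fine partition of $(\eta,R]$ into cells $(a,b]$. Let $\varphi$ equal $0$ on $(0,\eta]$, equal $\Phi(I)/|I|$ on each cell $I$, and equal $L$ on $(R,\infty)$. This gives the required approximation. The two outer intervals cannot take part in a downcrossing of a level $1\leq j<L$, so $d_j(\varphi)\leq d_j(\Phi)$.

On each cell where $\varphi$ has a non-integer value $c$, replace it by a rapid alternation of $\lfloor c\rfloor$ and $\lceil c\rceil$ with local average $c$. A new value exceeds an integer $j$ only if $c>j$, and is below $j$ only if $c<j$, so $d_j$ does not increase. Finally, replace each jump by a monotone succession of unit jumps in a short interval. This does not change $d_j$.

(ii) Use only the first step above, with $L=2$, and add the mass $\Phi((0,\eta])$ to the first cell. Its $\omega$-weight is at most $\Phi((0,\eta])/\eta$, which tends to 0. Now $\Delta_\varphi$ is negative on $(0,\eta]$, is linear on each cell, agrees with $\Delta_\Phi$ at the right endpoint of each cell, and increases to $\infty$ on $(R,\infty)$. Hence $S(\Delta_\varphi)$ is odd and at most $S(\Delta_\Phi)+1$.
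\end{proof}

\subsection{Distributions without negative jumps}\label{sec21}

\begin{theorem}\label{half}
Let $X\in\B$ with $\Phi_-=0$. Write $\Phi=\Phi_+$ and $\Delta=\Delta_\Phi$.

\noindent (i) We have
\begin{equation}\label{upper}
N(X)\leq1+\lfloor S(\Delta)/2\rfloor\leq1+d_1(\Phi).
\end{equation}

\noindent (ii) Suppose also that $X\geq0$, and define
\[
\Delta^*(z)=\int\frac{z\,\Phi(\dd s)}{(z+s)^2}-1=2z\int_0^\infty\frac{\Delta(s)}{(z+s)^3}\,\dd s,\quad z>0.
\]
Then the following two-sided inequality holds:
\begin{equation}\label{twosided}
1+\lfloor S(\Delta^*)/2\rfloor\leq N(X)\leq1+\lfloor S(\Delta)/2\rfloor.
\end{equation}
\end{theorem}

\begin{proof}
(i) The function $\Delta$ starts negative. Each rise to a positive value followed by a fall to a negative value supplies a pair of intervals in the definition of $d_1$, which proves the second inequality.

For the first inequality, (A3) and Lemma \ref{approx}(ii) reduce the problem to showing that $S_1(X_\varphi)\leq S(\Delta_\varphi)$ for a step function $\varphi\geq0$ with final level 2. Apply (\ref{birth}) with $a=0$, $Y_0=1$ and $\psi=\varphi-1$, so that
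\[
Y_\sigma(z)=\frac{zH_\sigma(z)}{z+\sigma},\qquad y_0=1,\qquad y_1(\sigma)=\Delta_\varphi(\sigma).
\]
For $k\geq2$ we have $y_k(0)=0$, and the rate $\varphi+k-2$ is non-negative.

Fix $\sigma$ beyond the last jump of $\varphi$ and so large that $\Delta_\varphi(\sigma)>0$. Split $[0,\sigma]$ into $S(\Delta_\varphi)+1$ intervals on which $\varepsilon\Delta_\varphi\geq0$, where $\varepsilon$ takes the values $-1,1,\ldots,-1,1$ in turn. The sequence $(\varepsilon,y_2,y_3,\ldots)$ initially has no sign change. By Lemma \ref{bidiag} it gains none within an interval, and it gains at most one when $\varepsilon$ is reversed. At $\sigma$, each of $\varepsilon$, $y_0$ and $y_1$ is positive. Therefore
\[
S\big(y_0(\sigma),y_1(\sigma),y_2(\sigma),\ldots\big)\leq S(\Delta_\varphi).
\]
The density $f$ of $X_\varphi$ is the convolution of the $\Gamma(2,\sigma)$ density with a probability measure, so $f'$ is bounded and right-continuous. The transform of $f'$ is a positive multiple of $Y_\sigma(z)/(z+\sigma)$. The coefficients $y_k(\sigma)$ grow at most geometrically, so we may invert term by term:
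\[
f'(x)=C\e^{-\sigma x}\sum_{k=0}^\infty y_k(\sigma)\frac{x^k}{k!},\quad x\geq0,
\]
with $C>0$. Descartes' rule of signs (see (A2)) and (A4) give $S_1(X_\varphi)\leq S(\Delta_\varphi)$.

\vspace{2mm}

\noindent (ii) As $X\geq0$, the measure $\Phi$ integrates $s^{-1}(1+s)^{-1}$. The two expressions for $\Delta^*$ are therefore finite, and they agree by an integration by parts. After a translation, $X$ is still non-negative and has transform $\exp\int((z+s)^{-1}-s^{-1})\Phi(\dd s)$.

Add to $X$ an independent $\Gamma(2,R)$ variable, and let $f$ and $F$ be the density and transform of the sum. By (A3) and (A4), $S(f')\leq S_1(X)$. Also, for $z>0$,
\[
\int_0^\infty x\e^{-zx}f'(x)\,\dd x=-\big(zF(z)\big)'=F(z)\Big(\Delta^*(z)+\frac{2z}{z+R}\Big).
\]
By (A2), the right-hand side has at most $S_1(X)$ sign changes. Letting $R\to\infty$ gives $S(\Delta^*)\leq2N(X)-1$, which is the lower bound.
\end{proof}

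\begin{remark}\label{sharp}
(i) The bounds coincide when the features of $\Phi$ are well separated on a logarithmic scale. Fix $c_1,\ldots,c_r\geq0$, and let $\varphi$ equal $0$ on $(0,T)$, $c_i$ on $(T^i,T^{i+1})$ for $i<r$, and $c_r$ on $(T^r,\infty)$. Then $\Delta^*(T^{i+1/2})\to c_i-1$ as $T\to\infty$, and $\Delta^*(0+)=-1$. Hence $N(X_\varphi)=1+d_1(\varphi)$ for large $T$.

\noindent (ii) Similarly, let $\Phi=\sum_{i=1}^k5T^i\delta_{T^i}$. Then $\Delta^*(T^i)\geq1/4$ and $\Delta^*(T^{i\pm1/2})\to-1$. For large $T$, the corresponding compound Poisson distribution has exactly $k+1$ modes.

\noindent (iii) For the noncentral chi-square distribution with $r$ degrees of freedom and noncentrality $\lambda$, we have $\Delta(s)=-s$ for $s<1/2$, and $\Delta(s)=(\lambda-2)/4+(r/2-1)(s-1/2)$ otherwise. So there are at most two modes, and only one if $r\geq2$ or $\lambda\leq2$. This agrees with the exact classification of Yu \cite{yu2}, which shows that $2$ is the best threshold for $\lambda$ valid for all $r$.
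\end{remark}

\subsection{Distributions with jumps of both signs}\label{sec22}

\begin{theorem}\label{main}
Let $X\in\B$, and let $n$ and $q$ be positive integers. Put $p=n+2D_-(q)$, and suppose that $p$ is finite and that $p+2D_+(p)\leq q$. Then
\[
S_n(X)\leq p+2D_+(p).
\]
The same holds with the subscripts $+$ and $-$ interchanged.
\end{theorem}

The proof uses two lemmas. The first deals with the levels above $p$ on the positive side, and the second with the levels above $q$ on the negative side.

\begin{lemma}\label{key}
Let $p\geq1$ and let $\varphi$ be a staircase with final level $p+1$. Let $V$ be a real rational function with no zero in $(-\infty,0)$ and with $V(z)=O(|z|^{p-1})$ as $|z|\to\infty$. Suppose that $V$ has at least one pole, and that all its poles are simple, lie in $(0,\infty)$ and have negative residues. Then $VF_\varphi$ is the transform, on the imaginary axis, of a bounded continuous function $w$, and
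\[
S(w)\leq p+2\sum_{j=1}^pd_j(\varphi).
\]
\end{lemma}

\begin{proof}
Let $\sigma_1$ be an interior point of the first interval on which $\varphi=p+1$, and fix $\sigma_2>\sigma_1$ beyond the last jump. Let $\mathcal C$ be a positively oriented circle that encloses $[-\sigma_2,0]$ and leaves the poles of $V$ outside. For $\ell\in\mathbb Z$ and $0<\sigma\leq\sigma_2$, define the real numbers
\[
a_\ell(\sigma)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{V(z)H_\sigma(z)}{(z+\sigma)^\ell}\,\dd z .
\]
They are continuous in $\sigma$, and away from the jumps of $\varphi$ we have, by (\ref{Hs}),
\begin{equation}\label{levels}
a_\ell'(\sigma)=\big(\varphi(\sigma)-\ell\big)a_{\ell+1}(\sigma).
\end{equation}
For $\ell=p+1$ the integrand is $O(|z|^{-2})$, so $a_{p+1}$ is minus the sum of its residues at the poles of $V$. As $H_\sigma>0$ on $(0,\infty)$, it follows that
\begin{equation}\label{source}
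a_{p+1}(\sigma)>0,\quad0<\sigma\leq\sigma_2.
\end{equation}
Let $v(\sigma)$ be the number of sign changes in the sequence $(a_{p+1}(\sigma),a_p(\sigma),a_{p-1}(\sigma),\ldots)$. Let $d_j'$ and $d_j''$ be the numbers of downcrossings of level $j$ by $\varphi$ on $(0,\sigma_1)$ and on $(\sigma_1,\infty)$, respectively. Then $d_j'+d_j''\leq d_j(\varphi)$. We prove in turn that
\begin{equation}\label{three}
S(w)\leq v(\sigma_2),\qquad v(\sigma_1)\leq p+2\sum_{j=1}^pd_j',\qquad v(\sigma_2)\leq v(\sigma_1)+2\sum_{j=1}^pd_j''.
\end{equation}

\emph{The first inequality.} The rational function $VF_\varphi$ is $O(|z|^{-2})$ and has no pole on the imaginary axis, so $w$ is bounded and continuous. We evaluate the inversion integral by residues. For $x<0$ the contour is closed to the right, which gives $w(x)>0$. For $x\geq0$ it is closed to the left. Since $F_\varphi(z)=CH_{\sigma_2}(z)(z+\sigma_2)^{-p-1}$ with $C>0$, expanding $\e^{(z+\sigma_2)x}$ gives
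\[
w(x)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\e^{zx}V(z)F_\varphi(z)\,\dd z=C\e^{-\sigma_2x}\sum_{k=0}^\infty a_{p+1-k}(\sigma_2)\frac{x^k}{k!}.
\]
In particular $w(0)>0$, and Descartes' rule yields $S(w)\leq v(\sigma_2)$.

\emph{The second inequality.} Let $s_1<\cdots<s_m$ be the upward jumps of $\varphi$ before $\sigma_1$, and let $\lambda_i$ be the level reached at $s_i$. Thus $\lambda_1=1$ and $\lambda_m=p+1$. With $t$ running over the downward jumps before $\sigma_1$, we have
\[
H_{\sigma_1}(z)=(z+\sigma_1)^{p+1}\,\frac{\prod_t(z+t)}{\prod_i(z+s_i)}.
\]
For $\ell\leq p+1$, the integrand defining $a_\ell(\sigma_1)$ therefore has no pole at $-\sigma_1$, and
\[
a_{p+1-k}(\sigma_1)=\sum_{i=1}^mc_i(\sigma_1-s_i)^k,\quad k\geq0,\qquad c_i=V(-s_i)\frac{\prod_t(t-s_i)}{\prod_{l\neq i}(s_l-s_i)}.
\]
The number of jumps before $s_i$ has the parity of $\lambda_i-1$, and $V$ has constant sign on $(-\infty,0)$. Hence $(-1)^{\lambda_i}c_i$ has the same sign for all $i$. By (A2),
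\[
v(\sigma_1)\leq S(c_1,\ldots,c_m)\leq\sum_{i<m}|\lambda_{i+1}-\lambda_i|=p+2\sum_{i<m}(\lambda_i-\lambda_{i+1})_+.
\]
Between $s_i$ and $s_{i+1}$ the staircase descends from $\lambda_i\leq p$ to $\lambda_{i+1}-1$. In doing so it downcrosses $(\lambda_i-\lambda_{i+1})_+$ levels, all lying in $\{1,\ldots,p\}$. The last sum is therefore at most $\sum_{j\leq p}d_j'$.

\emph{The third inequality.} For $1\leq j\leq p$ and $\sigma\geq\sigma_1$, let $\varepsilon_j(\sigma)$ be the sign of the most recent non-zero value of $\varphi-j$. For $j\leq0$, let $\varepsilon_j=1$. Put
\[
b_{p+1}=a_{p+1},\qquad b_\ell=\varepsilon_\ell\varepsilon_{\ell+1}\cdots\varepsilon_p\,a_\ell,\quad\ell\leq p.
\]
Between jumps of $\varphi$, equation (\ref{levels}) becomes $b_\ell'=|\varphi-\ell|\,b_{\ell+1}$ for $\ell\leq p$. By (\ref{source}) and Lemma \ref{bidiag}, the sequence $(b_{p+1},b_p,\ldots)$ gains no sign change there. A reversal of $\varepsilon_j$ multiplies a tail of the sequence by $-1$, which adds at most one sign change. Every $\varepsilon_j$ equals 1 at both $\sigma_1$ and $\sigma_2$, so $\varepsilon_j$ is reversed $2d_j''$ times, and $b_\ell=a_\ell$ at both ends. This completes the proof of (\ref{three}), and the lemma follows.
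\end{proof}

The second lemma says that $q$ exponential summands, with rates at or below the rest of the spectrum, make convolution variation diminishing for functions with at most $q$ sign changes.

\begin{lemma}\label{pf}
Let $0<s_1\leq\cdots\leq s_q=b$, let $\psi\geq0$ be a step function that vanishes on $(0,b)$, and let $\varphi=\psi+\sum_{l=1}^q\one_{(s_l,\infty)}$. If $w$ is bounded and continuous with $S(w)\leq q$, then each of the functions $x\mapsto\E[w(x\pm X_\varphi)]$ has at most $S(w)$ sign changes.
\end{lemma}

\begin{proof}
For $\sigma>b$, expand $H_\sigma(z)=\sum_{k\geq0}h_k(z+\sigma)^{-k}$, and set $h_k=0$ for $k<0$. Note that $h_0=1$. We first show that the Toeplitz matrix $(h_{k-i})_{i,k\in\mathbb Z}$ is totally positive of order $q+1$. Put
\[
G_\sigma(z)=\prod_{l=1}^q\frac1{z+s_l}\cdot\exp\int_b^\sigma\frac{\psi(s)}{z+s}\,\dd s,\qquad\text{so that}\quad H_\sigma(z)=(z+\sigma)^qG_\sigma(z).
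\]
Let $A(\sigma)$ be the matrix whose row $i$, for $0\leq i\leq q$, lists the coefficients of $(z+b)^{q-i}G_\sigma(z)$ in powers of $(z+\sigma)^{-1}$. Each row solves (\ref{birth}), and the rates $\psi+k-1$ are non-negative. At $\sigma=b$, row $i$ has generating function
\[
u^i\prod_{l=1}^q\big(1-(b-s_l)u\big)^{-1},\qquad u=(z+b)^{-1}.
\]
So $A(b)$ consists of rows of a product of Toeplitz matrices of geometric sequences, and all its minors are non-negative. By Lemma \ref{bidiag}(ii), the minors of $A(\sigma)$ of order $q+1$ are non-negative.

The polynomials $(z+b)^{q-i}$ and $(z+\sigma)^{q-i}$, $0\leq i\leq q$, are related by a triangular matrix with unit diagonal, and $(z+\sigma)^{q-i}G_\sigma(z)=(z+\sigma)^{-i}H_\sigma(z)$. Consequently
\begin{equation}\label{schur}
\det(h_{k_j-i})_{i,j=0}^q\geq0,\qquad0\leq k_0<\cdots<k_q.
\end{equation}
Regard the $h_k$ as values assigned to the complete symmetric functions, which are algebraically independent. By the Jacobi--Trudi identity, (\ref{schur}) says that every Schur function $s_\kappa$, where $\kappa$ has at most $q+1$ parts, has a non-negative value. By the skew form of that identity, every minor of $(h_{k-i})$ of order at most $q+1$ is zero or equals a skew Schur function $s_{\lambda/\mu}$, where $\lambda$ has at most $q+1$ parts. The Littlewood--Richardson rule expresses $s_{\lambda/\mu}$ as a combination, with non-negative coefficients, of the $s_\kappa$ with $\kappa\subseteq\lambda$; see \cite[Sections I.3, I.5 and I.9]{mac}. This proves the total positivity.

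The series for $H_\sigma$ converges for $|z+\sigma|>\sigma-s_1$, and in particular for $z\geq0$. Let $K_\sigma$ take the value $k$ with probability $h_k\sigma^{-k}/H_\sigma(0)$. The Toeplitz matrix of these probabilities is again totally positive of order $q+1$. By (A2), the sequence $\E[w((k-K_\sigma)/\sigma)]$, $k\in\mathbb Z$, has at most $S(w)$ sign changes. For $y\geq0$,
\[
\E\big[\e^{-yK_\sigma/\sigma}\big]=\frac{H_\sigma\big(\sigma(\e^{y/\sigma}-1)\big)}{H_\sigma(0)}\to F_\varphi(y),\quad\sigma\to\infty,
\]
so $K_\sigma/\sigma\to X_\varphi$ in distribution. Taking $k=\lfloor\sigma x\rfloor$ and using (A1) proves the assertion for $\E[w(x-X_\varphi)]$. The other sign follows by reflection.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We keep the integers $p$ and $q$ fixed. By (A3) and Lemma \ref{approx}(i), it is enough to treat $X=X_{\varphi_+}-X_{\varphi_-}$, where the two terms are independent, $\varphi_+$ and $\varphi_-$ are staircases with final levels $p+1$ and $q+1$, and
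\[
\sum_{j\leq p}d_j(\varphi_+)\leq D_+(p),\qquad\sum_{j\leq q}d_j(\varphi_-)\leq D_-(q).
\]
We split $\varphi_-$ by a modification of the decomposition into integer and fractional parts used in \cite{kw}. Define an integer-valued step function $k$, starting from 0, that moves only as follows. When $\varphi_-$ jumps up to $k+2$ and $k<q$, increase $k$ by one. When $\varphi_-$ jumps down to $k-1$, decrease $k$ by one. Then, at all times,
\[
0\leq k\leq\min\{\varphi_-,q\},\qquad\text{and}\qquad\varphi_-\leq k+1\ \text{ whenever }k<q.
\]
In particular, the final level of $k$ is $q$.

Moves of $k$ from $j-1$ to $j$, after which $\varphi_-=j+1$, alternate with moves from $j$ to $j-1$, after which $\varphi_-=j-1$. So if $t_1,\ldots,t_r$ are the points at which $k$ decreases, then $r\leq D_-(q)$. Let $K(s)$ be the total number of moves of $k$ up to $s$, and put
\[
\varphi_0=\min\{\varphi_--k,1\},\qquad\varphi_1=K+(\varphi_--k-1)_+.
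\]
Since $k=K-2\sum_i\one_{(t_i,\infty)}$, we have $\varphi_-=\varphi_0+\varphi_1-2\sum_i\one_{(t_i,\infty)}$. By (\ref{Fphi}),
\begin{equation}\label{factor}
z^n\,\E[\e^{-zX}]=V(z)F_{\varphi_+}(z)F_{\varphi_1}(-z),\qquad V(z)=z^nF_{\varphi_0}(-z)\prod_{i=1}^r\Big(1-\frac z{t_i}\Big)^2 .
\end{equation}

The function $\varphi_0$ takes only the values 0 and 1 and has final level 1. The poles and zeros of $F_{\varphi_0}$ therefore interlace, beginning and ending with a pole, and
\[
F_{\varphi_0}(-z)=\sum_l\frac{c_l}{u_l-z},\qquad c_l>0,
\]
where the $u_l$ are the upward jumps of $\varphi_0$. These occur at upward jumps of $\varphi_-$, so they differ from the $t_i$. It follows that $V$ has simple poles at the $u_l$ with negative residues, and no zero in $(-\infty,0)$. Also $V(z)=O(|z|^{n+2r-1})$, and $n+2r\leq p$. By Lemma \ref{key}, $VF_{\varphi_+}$ is the transform of a bounded continuous function $w$ with
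\[
S(w)\leq p+2D_+(p)\leq q.
\]

Let $s_1<\cdots<s_q$ be the first $q$ jumps of $K$. The term $(\varphi_--k-1)_+$ is positive only where $k=q$, so it vanishes on $(0,s_q)$. Thus $\varphi_1$ has the form required in Lemma \ref{pf}. By (\ref{factor}), the $n$-th derivative of the density of $X$ is $\E[w(x+X_{\varphi_1})]$. By Lemma \ref{pf} it has at most $S(w)$ sign changes, and (A4) gives the bound. The last assertion follows on replacing $X$ by $-X$.
\end{proof}

\begin{corollary}\label{cases}
Let $X\in\B$ and $n\geq1$.

\noindent (i) If $D_-(\infty)=0$, in particular if $\Phi_-$ has a non-decreasing density, then
\[
S_n(X)\leq n+2D_+(n),\qquad N(X)\leq1+d_1(\Phi_+).
\]

\noindent (ii) If $D_+(n)=D_-(n)=0$, then $S_n(X)=n$.

\noindent (iii) In all cases, $S_n(X)\leq n+2D$ and $N(X)\leq1+D$.
\end{corollary}

\begin{proof}
There is nothing to prove when a bound is infinite. Otherwise take $q=n+2D_+(n)$, $q=n$ and $q=n+2D$, respectively. For (ii), note that $S_n(X)\geq n$ by (A5).
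\end{proof}

\begin{remark}
Part (ii) is a version of Kwa\'snicki's theorem in which only the first $n$ levels are needed for the first $n$ derivatives. Its case $n=1$ is a unimodality criterion that can also be reached by classical log-concavity arguments (compare \cite[Chapter 10]{satobook}), and we do not claim that case as new.
\end{remark}

\subsection{The generalized hyperbolic and related distributions}\label{sec23}

\begin{corollary}\label{gh}
Let $Y\in\B$ have non-decreasing, right-continuous spectral densities $\varphi_\pm$. For example, $Y$ may have a GH, VG, McKay Type I, normal or stable distribution. Let $J$ be an independent compound Poisson variable with L\'evy density $\sum_{i=1}^kc_i\e^{-s_ix}$, $x>0$, where $c_i,s_i>0$. Then
\[
N(Y+J)\leq1+\#\{i:\varphi_+(s_i)<1\}\leq k+1.
\]
The value $k+1$ is attained for some such $J$ and some GH variable $Y$.
\end{corollary}

\begin{proof}
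The positive spectral measure of $Y+J$ is $\Phi=\varphi_+(s)\,\dd s+\sum_ic_i\delta_{s_i}$. Let $I<I'$ satisfy $\Phi(I)>|I|$ and $\Phi(I')<|I'|$. Then $\varphi_+<1$ somewhere in $I'$, and hence throughout $I$. So $I$ contains an atom $s_i$ with $\varphi_+(s_i)<1$. Different downcrossings use different atoms, and the bound follows from Corollary \ref{cases}(i).

For the last assertion, take $J$ from Remark \ref{sharp}(ii) and any GH variable $Y$. Then $\eta Y$ is GH, and $N(\eta Y+J)\geq k+1$ for small $\eta>0$ by (A3).
\end{proof}

Passing to time $t$ of the associated L\'evy process multiplies the spectral measures by $t$. The bound $k+1$ therefore holds at all times.

The GH distribution is the law of $\mu+\beta W+\sqrt WZ$, where $W$ is generalized inverse Gaussian. For mixtures of this type, the half-line bound of Theorem \ref{half} carries over, even though there are jumps of both signs. The case $N(W)=1$ of (\ref{mixing}) is Yu's theorem \cite{yu1}.

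\begin{proposition}\label{mix}
Let $X=\mu+\beta W+\sqrt WZ$, where $\mu,\beta\in\R$, and $W\geq0$ is independent of the standard normal variable $Z$. Then
\begin{equation}\label{mixing}
N(X)\leq N(W).
\end{equation}
In particular, if $W\in\B$ has spectral measure $\Phi$, then $N(X)\leq1+\lfloor S(\Delta_\Phi)/2\rfloor$.
\end{proposition}

\begin{proof}
Assume that $N(W)<\infty$. By translation, reflection and (A3), we may take $\mu=0$ and $\beta>0$. By (A3) we may also add to $W$ an independent $\Gamma(2,R)$ variable, and let $R\to\infty$ at the end. The mixing density $g$ is then absolutely continuous on $\R$, its derivative is bounded and integrable, and $S(g')\leq2N(W)-1$.

Let $p_t$ be the normal density with mean $\beta t$ and variance $t$, and put $h(x)=\int_0^\infty p_t(x)g'(t)\,\dd t$. This function is bounded, continuous and integrable, and its transform is $(\beta z-z^2/2)\E[\e^{-zX}]$. Hence the density $f$ of $X$ satisfies
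\[
f'(x)=2\int_x^\infty\e^{2\beta(x-y)}h(y)\,\dd y.
\]
Up to positive factors that depend on only one variable, $p_t(x)$ is $\e^{-x^2/(2t)}$, which is totally positive for $x,t>0$. Two applications of (A2) show that $h$, and then $f'$, has at most $S(g')$ sign changes on $(0,\infty)$. On $(-\infty,0)$ every $p_t$ is increasing, so $f'\geq0$ there. Thus $S(f')\leq2N(W)$. Since $S(f')$ is odd by (A4) and (A5), inequality (\ref{mixing}) follows.
\end{proof}

\subsection{Further results and comments}\label{sec24}

Remark \ref{sharp} shows that the bound $1+d_1$ for the number of modes is attained. The next result shows that, for a large family of step functions, every downcrossing of every level produces two extra sign changes in all derivatives of high enough order.

\begin{proposition}\label{exact}
Let $\varphi_\pm$ be non-negative step functions that take no positive integer value and whose jumps are all smaller than $1$ in absolute value. Let $X=X_{\varphi_+}-X_{\varphi_-}$, with independent terms. Then $S_n(X)=n+2D$ for all sufficiently large $n$.
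\end{proposition}

\begin{proof}
Let $L_\pm$ be the final levels and let $F(z)=F_{\varphi_+}(z)F_{\varphi_-}(-z)$. By (\ref{Fphi}), $F$ has integrable singularities and a finite limit at infinity. Folding the inversion contour around the negative axis shows that on $(0,\infty)$ the variable $X$ has the density
\[
f(x)=\frac1\pi\int_0^\infty\e^{-sx}|F(-s)|\sin\big(\pi\varphi_+(s)\big)\,\dd s.
\]
The function $\lfloor\varphi_+\rfloor$ makes $D_+(\infty)$ unit steps down and $\lfloor L_+\rfloor+D_+(\infty)$ unit steps up. So $\sin(\pi\varphi_+)$ has $\lfloor L_+\rfloor+2D_+(\infty)$ sign changes. By the Post--Widder formula \cite[Chapter VII]{widder}, at each $s>0$ that is not a jump of $\varphi_+$,
\[
\frac{(-1)^n}{n!}\Big(\frac ns\Big)^{n+1}f^{(n)}\Big(\frac ns\Big)\to\frac1\pi|F(-s)|\sin\big(\pi\varphi_+(s)\big),\quad n\to\infty.
\]
Hence, for large $n$, $f^{(n)}$ has at least $\lfloor L_+\rfloor+2D_+(\infty)$ sign changes on $(0,\infty)$. Likewise it has at least $\lfloor L_-\rfloor+2D_-(\infty)$ on $(-\infty,0)$. Fix such an $n\geq L_++L_-+1$. For small $t$, these sign changes persist in $f_t^{(n)}$, outside a fixed neighbourhood of 0.

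Put $m=n-\lfloor L_+\rfloor-\lfloor L_-\rfloor$, and let $a,b\in[0,1)$ be the fractional parts of $L_+,L_-$. On the imaginary axis, $|z|^{L_++L_-}|F(z)|$ is bounded, and $F(z)\sim Cz^{-L_+}(-z)^{-L_-}$ at infinity. By dominated convergence, suitable constant multiples of $f_t^{(n)}(\sqrt t\,x)$ converge as $t\downarrow0$ to $g^{(m-1)}(x)$, where $g$ is the real function obtained by inverting
\[
z^{1-a}(-z)^{-b}\e^{z^2/2},\quad z\in\mathrm i\R.
\]
This expression is integrable because $1-a-b>-1$. So $g$ is non-zero, and $g$ and all its derivatives vanish at $\pm\infty$. By Rolle's theorem, $g^{(m-1)}$ has at least $m-1$ sign changes. Therefore $f_t^{(n)}$ has at least $m-1$ further sign changes within distance $O(\sqrt t)$ of 0.

In total $S_n(X)\geq n+2D-1$. The parity statement in (A5) and Corollary \ref{cases}(iii) complete the proof.
\end{proof}

In view of Corollary \ref{cases}(i), one might expect that only level 1 ever matters for the number of modes. This is false.

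\begin{proposition}\label{counter}
There is an $X\in\B$ with $N(X)=\infty$ such that $d_1(\Phi_-)=1$, $d_3(\Phi_+)=\infty$, and all other numbers $d_j(\Phi_\pm)$ are zero.
\end{proposition}

For this $X$ and $n=1$ we have $p=3$ and $D_+(2)=0$. So $D_+(p)$ cannot be replaced by $D_+(p-1)$ in Theorem \ref{main}. Considering $-X$ with $q=3$ shows that $D_-(q)$ cannot be replaced by $D_-(q-1)$ either.

\begin{proof}
Let $U\geq0$ have no drift and a spectral density $\psi$ that is 0 on $(0,1)$ and alternates between $1/2$ and $3/2$ on $(1,\infty)$. If $\psi$ were eventually $1/2$, then $z\E[\e^{-zU}]$ would tend to $\infty$ as $z\to\infty$. If it were eventually $3/2$, the limit would be 0. Changing $\psi$ beyond $T$ changes $\log\E[\e^{-zU}]$ by at most $z/T$. We can therefore choose the switching points successively so that $z\E[\e^{-zU}]$ has lower limit 0 and upper limit $\infty$. Since
\[
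\e^{-1}z\,\Prob(U\leq1/z)\leq z\E[\e^{-zU}]\leq\sup_{x>0}\frac{\Prob(U\leq x)}x,
\]
it follows that
\begin{equation}\label{osc}
\liminf_{x\downarrow0}\frac{\Prob(U\leq x)}x=0,\qquad\limsup_{x\downarrow0}\frac{\Prob(U\leq x)}x=\infty.
\end{equation}
Let $X_+$ be the sum of $U$ and an independent $\Gamma(2,1)$ variable. Its spectral density alternates between $5/2$ and $7/2$ on $(1,\infty)$. As $U$ has an infinite L\'evy measure, it has no atoms. So the density $f_+$ of $X_+$ is continuously differentiable on $\R$, and $f_+'(x)\sim\Prob(U\leq x)$ as $x\downarrow0$.

Let $X_-\geq0$ be independent of $X_+$, with spectral density $2\one_{(s,s+a)}$ and transform $c(1+a/(z+s))^2$, where $a,s>0$ and $c=s^2/(s+a)^2$. Then $X=X_+-X_-$ has the stated downcrossing numbers. Its density is $c(f_++r)$, where
\[
r(x)=\int_0^\infty f_+(x+y)(2a+a^2y)\e^{-sy}\,\dd y
\]
is twice continuously differentiable. For $x\leq0$ we have $r(x)=(A-Bx)\e^{sx}$, with
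\[
A=\E\big[(2a+a^2X_+)\e^{-sX_+}\big],\qquad B=a^2\,\E\big[\e^{-sX_+}\big].
\]
Choose $s$ so small that $\theta:=s\E[X_+\e^{-sX_+}]/\E[\e^{-sX_+}]<1$, and take $a=2s/(1-\theta)$. Then $sA=B$, so that $r'(0)=0$ and $r''(0)=-sB<0$. Hence, as $x\downarrow0$,
\[
f_+'(x)+r'(x)=(1+o(1))\,\Prob(U\leq x)-(sB+o(1))\,x.
\]
By (\ref{osc}), this changes sign infinitely often.
\end{proof}

\section{A conjectured inequality for exponential jumps of both signs}\label{sec3}

Suppose that a spectral measure has an atom, followed by an interval on which its density is below 1. Then every level is downcrossed. If this happens on both sides, the hypothesis of Theorem \ref{main} cannot be met. In particular, the theorem gives no bound for a normal variable plus exponential jumps of both signs. We expect that each atom still accounts for at most one mode, but we have not been able to prove this.

\begin{conjecture}
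Let $Y$ be as in Corollary \ref{gh}. Let $J$ be an independent compound Poisson variable whose jump distribution is a mixture of $k$ distributions, each of which is exponential or the reflection of an exponential. Then $N(Y+J)\leq k+1$.
\end{conjecture}

Corollary \ref{gh} proves the conjecture when all jumps of $J$ have the same sign, and shows that the bound could not be improved.

\appendix

\section{Sign changes and total positivity}\label{app}

For a real sequence or function $g$, we let $S(g)$ be the supremum of those $k$ for which $g$ takes non-zero values of alternating sign at some points $x_0<\cdots<x_k$, with $S(0)=0$.

\vspace{2mm}

\noindent{\bf (A1)} If $g_k\to g$ pointwise, then $S(g)\leq\liminf_kS(g_k)$. This is immediate from the definition.

\vspace{2mm}

\noindent{\bf (A2)} A kernel $K(x,y)$ is totally positive of order $r$ if all its minors of order at most $r$, taken at increasing arguments, are non-negative. If this holds, $\mu$ is a non-negative $\sigma$-finite measure, $S(g)\leq r-1$ and the integrals converge absolutely, then
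\[
S\Big(\int K(\cdot,y)g(y)\,\mu(\dd y)\Big)\leq S(g);
\]
see \cite[Chapter 5, Theorem 3.1]{karlin}. The following are totally positive of every order \cite{karlin}: the kernel $\e^{xy}$, the kernel $k(x-y)$ when $k$ is a normal or exponential density or its reflection, and products of Toeplitz matrices of one-sided geometric sequences with non-negative ratios. Monotone changes of either variable do not affect the displayed inequality. In particular, it holds for the kernel $x^k$, $x>0$, with either variable summed out. Summing over $k$ gives Descartes' rule of signs for power series.

\vspace{2mm}

\noindent{\bf (A3)} The number $S_n(X)$ is invariant under translation and reflection of $X$. By (A2), it does not increase when an independent normal or exponential variable is added to $X$. If $X_k\to X$ in distribution, then the derivatives of the smoothed densities converge pointwise, so $S_n(X)\leq\liminf_kS_n(X_k)$ by (A1).

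\vspace{2mm}

\noindent{\bf (A4)} If the $n$-th distributional derivative of the law of $X$ is a bounded right-continuous function $w$, then $S_n(X)=S(w)$. Indeed, $S_n(X)\leq S(w)$ by (A2). Conversely, each non-zero value of $w$ keeps its sign, and stays away from zero, on some interval. At the midpoint of that interval, $f_t^{(n)}$ has the same sign for small $t$.

\vspace{2mm}

\noindent{\bf (A5)} We have $S_n(X)\geq n$, and $S_n(X)-n$ is even when it is finite. Indeed, $f_t$ and all its derivatives vanish at $\pm\infty$, so the inequality follows from Rolle's theorem. If $f_t^{(n)}$ has finitely many sign changes, then $n$ integrations and the positivity of $f_t$ show that its sign is $+1$ near $-\infty$ and $(-1)^n$ near $+\infty$.

\end{document}
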